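# Exact order and persistent oscillations of the inertial Halpern-type method with dynamical stepsize in real Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the inertial Halpern-type method with dynamical stepsize approaches the solutions of a split feasibility and fixed point problem in $p$-uniformly convex and uniformly smooth Banach spaces. Assume slowly decreasing anchor weights $\alpha_n$, inertial terms of size $O(\alpha_n^{p/(p-1)})$, a linear error bound and an active split constraint. We prove that the distance to the solution set then has exact order $\alpha_n^{1/(p-1)}$ in a weighted mean.

We next consider a single polyhedral constraint $Fx\in Q$, with $F$ surjective and a constant relaxation parameter $\rho$. For $p>2$, range space $\ell_p^m$ and a nondegenerate limit point, the stepsize and the normalized residual converge whenever the condition number of $F$ is at most $\sqrt{1+4/p^2}$. This constant is best possible over all domain spaces. Just above it there are problems for which, without inertia and from almost every initial point, the normalized residual clusters along a closed curve and the stepsize has no limit. In Euclidean spaces with $p=2$ and $4/3\le\rho<4$, the normalized residual converges for all such problems with a given operator $F$ if and only if its condition number is at most $2/\sqrt\rho$.

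**Keywords** Split feasibility problem · Halpern method · Dynamical stepsize · Rate of convergence · Condition number · Periodic orbit

**Mathematics Subject Classification** 47H09 · 47J25 · 65K10 · 37N40

## 1 Introduction

Fix $p\ge2$ and $q=p/(p-1)$. Consider a bounded linear operator $F:X_1\to X_2$ between $p$-uniformly convex and uniformly smooth real Banach spaces, and nonempty closed convex sets $C\subset X_1$ and $Q\subset X_2$. The split feasibility problem (SFP) asks for a point

$$x\in C\quad\text{with}\quad Fx\in Q.\tag{1.1}$$

The problem goes back to Censor and Elfving [6]. The CQ algorithm of Byrne [4] and its Banach space version by Schöpfer et al. [11] use a stepsize restricted by $\|F\|$. López et al. [8] computed the stepsize from the current residual instead, and Shehu et al. [12] combined such a stepsize with inertia in Banach spaces.

Ugwunnadi et al. [13] added the constraint $x\in Fix(S)$, for a Bregman strongly nonexpansive mapping $S$, and proposed the method

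$$\begin{cases}u_n=J^{-1}\big[Jx_n+\theta_n(Jx_n-Jx_{n-1})\big],\\ r_n=(I-P_Q)Fu_n,\\ y_n=\Pi_CJ^{-1}\big[Ju_n-t_nF^*Jr_n\big],\\ x_{n+1}=\Pi_CJ^{-1}\big[\alpha_nJv+\beta_nJy_n+\gamma_nJSy_n\big].\end{cases}\tag{1.2}$$

Here $J$ is the duality mapping with exponent $p$, and $P_Q$ and $\Pi_C$ are the metric and Bregman projections. With $f(u)=\frac1p\|(I-P_Q)Fu\|^p$, the dynamical stepsize is

$$t_n=\rho_n\frac{f^{p-1}(u_n)}{\|\nabla f(u_n)\|^p}=\frac{\rho_n}{p^{p-1}}\,\frac{\|Jr_n\|^p}{\|F^*Jr_n\|^p}.\tag{1.3}$$

The gradient step is omitted if $r_n=0$. The main theorem of [13] asserts strong convergence to $x^*=\Pi_\Gamma v$, where $\Gamma=C\cap F^{-1}(Q)\cap Fix(S)$, and gives no rate.

Several quantitative results are related to this method. Pischke and Kohlenbach [9] obtained rates of metastability for Halpern-type iterations of Bregman strongly nonexpansive mappings. Cegielski et al. [5] proved linear convergence of unanchored CQ-type methods in Hilbert spaces under regularity assumptions. Closest to our first theorem, Barros et al. [1] gave upper bounds for Halpern iterations under Hölder error bounds in the Euclidean setting.

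Upper bounds do not describe the stepsize (1.3), which depends only on the *direction* of the vanishing residual. The anchor and the gradient step keep pulling this direction in different ways.

**Question** At what order does (1.2) approach $\Gamma$? Do the suitably normalized residual and the dynamical stepsize converge?

The second part has an answer governed by the condition number of a surjective operator $F$,

$$\kappa(F)=\|F\|/\sigma_F,\qquad \sigma_F=\inf_{\|w\|=1}\|F^*w\|.$$

**Remark 1.1** Under the parameter conditions (A1)–(A3) of Sect. 3, our contributions are as follows.

(i) If the constraint $Fx\in Q$ is active, then $\operatorname{dist}(x_n,\Gamma)$ cannot be $o(\alpha_n^{1/(p-1)})$ along a sequence converging to $x^*$. This order is attained in a weighted mean under a linear error bound, when the inertial terms are $O(\alpha_n^q)$ (Theorem 3.1).

(ii) Let $C=X_1$, $S=I$ and $\rho_n\equiv\rho$, let $Q$ be a polyhedron, and let $F$ map onto $\ell_s^m$, where $2\le s\le p$ and $p>2$. If $x^*$ is nondegenerate and $v\notin\Gamma$, then $t_n$ and $r_n/\alpha_n^{1/(p-1)}$ converge whenever

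$$\kappa(F)\le\chi_{p,s}:=\Big(1+\frac{4(p-1)}{(s-1)p^2}\Big)^{1/2}.\tag{1.4}$$

The limits are explicit and do not depend on the inertial parameters or their signs (Theorem 3.3).

(iii) The constant $\chi_{p,s}$ cannot be increased, even for $\dim X_1=3$ and $\theta_n\equiv0$. In the counterexamples the oscillation persists however small $\rho$ is (Theorem 3.5).

(iv) For the corresponding Euclidean problems with $p=2$ and $4/3\le\rho<4$, the threshold is $2/\sqrt\rho$, and it is exact for each individual operator (Theorem 3.6).

Renormalization is a classical tool for unanchored gradient methods; see Pronzato et al. [10]. Monotonicity and nonexpansiveness of steps of the type (1.3) were studied in Hilbert spaces by Bauschke et al. [2]. We also use the differential equation method [3] and the principle that unstable equilibria attract only null sets [7]. To our knowledge, the thresholds in (ii)–(iv) are new.

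## 2 Preliminaries

Let $X$ be $p$-uniformly convex and uniformly smooth. The gradient $J$ of $\frac1p\|\cdot\|^p$ is a homeomorphism of $X$ onto $X^*$, and $J^{-1}$ is the gradient of $\frac1q\|\cdot\|^q$ on $X^*$. The Bregman distance

$$\Delta(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p$$

is a convex function of $Jx$ and satisfies

$$\begin{aligned}\Delta(y,z)&=\Delta(x,z)-\Delta(x,y)+\langle Jy-Jx,y-z\rangle\\&=\Delta(x,z)+\Delta(y,x)+\langle Jy-Jx,x-z\rangle.\end{aligned}\tag{2.1}$$

By Xu's inequalities [14], there are constants $\pi_p,C_q>0$ such that

$$\pi_p\|x-y\|^p\le\Delta(x,y)\le\frac{C_q}{q}\|Jx-Jy\|^q.\tag{2.2}$$

Here $C_q$ is the smoothness constant of $X^*$. For a Hilbert space and $p=2$ we take $C_2=1$. Since $\Delta(x,y)\le\langle Jx-Jy,x-y\rangle$, we also have

$$\pi_p\|x-y\|^{p-1}\le\|Jx-Jy\|.\tag{2.3}$$

The projections onto a nonempty closed convex set $D$ are characterized by

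$$\langle J(x-P_Dx),z-P_Dx\rangle\le0,\qquad\langle Jx-J\Pi_Dx,z-\Pi_Dx\rangle\le0\qquad(z\in D).\tag{2.4}$$

Consequently,

$$\Delta(\Pi_Dx,z)\le\Delta(x,z)-\Delta(x,\Pi_Dx)\qquad(z\in D).\tag{2.5}$$

A mapping $S:X\to X$ is *Bregman quasi-nonexpansive* if $\Delta(Sx,z)\le\Delta(x,z)$ for all $x\in X$ and $z\in Fix(S)\neq\emptyset$. Its fixed point set is closed and convex. The order of the arguments is the one used in the convergence proof of [13].

A mapping between spaces of the same finite dimension is *nonsingular* if preimages of null sets are null. By the inverse function theorem, this holds if the mapping is $C^1$ outside a closed null set and its Jacobian determinant is nonzero almost everywhere.

**Lemma 2.1** [15] *Suppose that $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+o(\alpha_n)$. Then $a_n\to0$.*

**Lemma 2.2** *Let a real square matrix $A$ have an eigenvalue $\zeta$ with* (a) $\operatorname{Re}\zeta<0$, *or* (b) $|1-\zeta|>1$. *Then there are $c>0$ and a quadratic form $\mathcal Q$, positive at some vector, such that*

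$$\mathcal Q((I-\eta A')\delta)\ge(1+c\eta)\mathcal Q(\delta)$$

*for all $\delta$ and all $A'$ near $A$. This holds for all sufficiently small $\eta>0$ in case* (a), *and for $\eta=1$ in case* (b).

*Proof* In case (a), choose $c>0$ so that $A_c=-A-\frac c2I$ has no eigenvalue on the imaginary axis and at least one to its right. Let $\mathcal Q$ be the difference of the squares of adapted Euclidean norms on its unstable and stable subspaces. Then $\mathcal Q(A_c\delta,\delta)$ is positive definite. The claim follows from

$$\mathcal Q((I-\eta A')\delta)-(1+c\eta)\mathcal Q(\delta)=2\eta\,\mathcal Q\big((-A'-\tfrac c2I)\delta,\delta\big)+\eta^2\mathcal Q(A'\delta).$$

In case (b), choose $c>0$ so that $(I-A)/\sqrt{1+c}$ has no eigenvalue on the unit circle and at least one outside it. The analogous construction makes $\mathcal Q((I-A)\delta)-(1+c)\mathcal Q(\delta)$ positive definite, and this persists for $A'$ near $A$. □

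## 3 Main results

Throughout, $S$ is Bregman quasi-nonexpansive, $\Gamma\ne\emptyset$ and $x^*=\Pi_\Gamma v$. We assume:

**(A1)** $\{\alpha_n\}\subset(0,1)$ is nonincreasing, $\alpha_n\to0$ and $\alpha_{n+1}^{-1}-\alpha_n^{-1}\le1$. Moreover, $\alpha_n+\beta_n+\gamma_n=1$, $\inf\beta_n>0$ and $\inf\gamma_n>0$.

**(A2)** $\{\rho_n\}$ lies in a compact subinterval of $\big(0,(pq/C_q)^{p-1}\big)$, where $C_q$ is the constant in (2.2) for $X_1$.

**(A3)** $|\theta_n|\,\|Jx_n-Jx_{n-1}\|\le\lambda_n$, where $\lambda_n=o(\alpha_n)$.

Condition (A1) implies $\sum\alpha_n=\infty$, and it allows $\alpha_n=(n+1)^{-a}$ for $0<a\le1$. We write

$$\varepsilon_n=\alpha_n^{1/(p-1)},\qquad\mu_n=\rho_n/p^{p-1}.$$

The letters $c$ and $K$ denote positive constants, independent of $n$, which may change from line to line.

**Theorem 3.1** *Let $\{x_n\}$ be generated by (1.2), and put*

$$M_n=\Big(\sum_{k=1}^n\alpha_k\Big)^{-1}\sum_{k=1}^n\alpha_k\Big(\frac{\operatorname{dist}(x_k,\Gamma)}{\varepsilon_k}\Big)^p.$$

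(i) *Suppose that on each bounded subset of $C$ there is an error bound*

$$\operatorname{dist}(y,\Gamma)\le K\big(\operatorname{dist}(Fy,Q)+\|y-Sy\|\big).\tag{3.1}$$

*Then $x_n\to x^*$. If also $\lambda_n=O(\alpha_n^q)$, then $\sup_nM_n<\infty$.*

(ii) *If $x_n\to x^*$ and the split constraint is active, in the sense that $x^*\ne\Pi_{C\cap Fix(S)}v$, then $\liminf_nM_n>0$.*

*Proof* By (2.3) and (A3), $\|u_n-x_n\|=o(\varepsilon_n)$. It therefore suffices to prove the statements for $u_n$. Define $b_n,h_n,k_n$ by

$$Jb_n=Ju_n-t_nF^*Jr_n,\qquad Jh_n=\frac{\beta_nJy_n+\gamma_nJSy_n}{1-\alpha_n},\qquad Jk_n=\alpha_nJv+(1-\alpha_n)Jh_n.$$

For $z\in\Gamma$, (2.4) gives $\langle F^*Jr_n,u_n-z\rangle\ge\|r_n\|^p$. In particular, (1.3) is well defined when $r_n\neq0$. Put $d_n=\|r_n\|^p/\|F^*Jr_n\|$, with $d_n=0$ if $r_n=0$. Then

$$\|r_n\|\le\|F\|d_n,\qquad d_n\le\operatorname{dist}(u_n,\Gamma),\qquad\|Jb_n-Ju_n\|=\mu_nd_n^{p-1}.\tag{3.2}$$

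Write $\Phi_n=\Delta(u_n,x^*)$. From (2.1), (2.2) and (A2),

$$\Delta(b_n,x^*)\le\Phi_n-\Big(\mu_n-\frac{C_q}q\mu_n^q\Big)d_n^p\le\Phi_n-cd_n^p.\tag{3.3}$$

Let $z\in C\cap Fix(S)$. Apply the first identity in (2.1) to the pairs $(x,y)=(y_n,h_n)$ and $(Sy_n,h_n)$, and average with the weights defining $h_n$. The pairing terms cancel. With (2.2) and (2.5), we obtain

$$\Delta(h_n,z)\le\Delta(b_n,z)-c\big(\|y_n-b_n\|^p+\|y_n-h_n\|^p+\|Sy_n-h_n\|^p\big).\tag{3.4}$$

Hence, setting $g_n=d_n+\|y_n-b_n\|+\|y_n-h_n\|+\|Sy_n-h_n\|$,

$$\Delta(h_n,x^*)\le\Phi_n-cg_n^p.\tag{3.5}$$

For $z\in C$, (2.1), (2.5) and (A3) give

$$\Delta(u_{n+1},z)\le\Delta(k_n,z)+\lambda_{n+1}\|u_{n+1}-z\|.\tag{3.6}$$

Since $\|u_{n+1}-x^*\|\le1+\Phi_{n+1}/\pi_p$, convexity yields, for large $n$,

$$(1-\alpha_n/2)\Phi_{n+1}\le(1-\alpha_n)\Phi_n+\alpha_n\big(\Delta(v,x^*)+1\big).$$

Thus $\{\Phi_n\}$ is bounded, and so are all the sequences of points above.

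(i) By (2.3) and (3.2), $\|b_n-u_n\|\le Kd_n$. Applying (3.1) at $y_n$ therefore gives

$$\operatorname{dist}(u_n,\Gamma)+\operatorname{dist}(h_n,\Gamma)\le Kg_n.$$

Also $\|k_n-h_n\|\le K\varepsilon_n$ by (2.3). Using (2.4), we get

$$\langle Jv-Jx^*,k_n-x^*\rangle\le\|Jv-Jx^*\|\operatorname{dist}(k_n,\Gamma)\le K(g_n+\varepsilon_n).$$

Apply (2.1) with $y=k_n$ and $Jx=\alpha_nJx^*+(1-\alpha_n)Jh_n$. By convexity,

$$\Delta(k_n,x^*)\le(1-\alpha_n)\Delta(h_n,x^*)+\alpha_n\langle Jv-Jx^*,k_n-x^*\rangle.$$

Now (3.5), (3.6), Young's inequality and the identity $\alpha_n\varepsilon_n=\alpha_n^q$ give

$$\Phi_{n+1}\le(1-\alpha_n)\Phi_n-c\operatorname{dist}(u_n,\Gamma)^p+K(\alpha_n^q+\lambda_{n+1}).\tag{3.7}$$

By Lemma 2.1, $u_n\to x^*$.

Suppose that $\lambda_n=O(\alpha_n^q)$. Condition (A1) implies $(1-\alpha_n)/\varepsilon_n\le1/\varepsilon_{n-1}$. Dividing (3.7) by $\varepsilon_n$, we obtain

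$$c\,\alpha_n\Big(\frac{\operatorname{dist}(u_n,\Gamma)}{\varepsilon_n}\Big)^p\le\frac{\Phi_n}{\varepsilon_{n-1}}-\frac{\Phi_{n+1}}{\varepsilon_n}+K\alpha_n.$$

Summation proves (i).

(ii) By (2.4), there is $z\in C\cap Fix(S)$ with $\delta:=\langle Jv-Jx^*,z-x^*\rangle>0$. Since $\Phi_n\to0$, both $h_n$ and $k_n$ converge to $x^*$. From (2.1) and (3.2),

$$\Delta(b_n,z)\le\Delta(u_n,z)+K\operatorname{dist}(u_n,\Gamma)^{p-1},$$

$$\Delta(k_n,z)\le\Delta(h_n,z)+\alpha_n\langle Jv-Jh_n,k_n-z\rangle=\Delta(h_n,z)-\alpha_n(\delta+o(1)).$$

Combining these with (3.4) and (3.6), we have, for large $n$,

$$\frac\delta2\alpha_n\le\Delta(u_n,z)-\Delta(u_{n+1},z)+K\alpha_n\Big(\frac{\operatorname{dist}(u_n,\Gamma)}{\varepsilon_n}\Big)^{p-1}.$$

Summation and Jensen's inequality prove (ii). □

For the second part of the Question, we work in the following setting.

**(H)** $C=X_1$, $S=I$, $\rho_n\equiv\rho$, and $X_2=\ell_s^m$ with $2\le s\le p$. The operator $F$ is surjective, $Q$ is a polyhedron, and $Fv\notin Q$. In addition, either $p=2$ and $X_1$ is a Hilbert space, or $p>2$ and $x^*$ is *nondegenerate*. The latter means that $FJ^{-1}$ is continuously Fréchet differentiable near $Jx^*$ and the matrix

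$$B=D(FJ^{-1})(Jx^*)\,F^*$$

is positive definite.

The matrix $B$ is symmetric, since it is the Hessian at $0$ of $w\mapsto\frac1q\|Jx^*+F^*w\|^q$. For $p=2$ it equals $FF^*$. Nondegeneracy holds, for instance, if $X_1=\ell_p^N$ and $x^*$ has no zero coordinate, or if $X_1$ is a Hilbert space and $x^*\ne0$.

Surjectivity gives (3.1) with $K=1/\sigma_F$, so $x_n\to x^*$. By (2.4), $Jv-Jx^*$ annihilates $\ker F$. Hence there is a unique Lagrange multiplier $w^*\ne0$ satisfying

$$Jv-Jx^*=F^*w^*,\qquad\langle w^*,y-Fx^*\rangle\le0\quad(y\in Q).$$

Put $\mu=\rho/p^{p-1}$ and

$$t(r)=\mu\frac{\|Jr\|^p}{\|F^*Jr\|^p},\qquad W(r)=t(r)Jr\quad(r\neq0),\qquad W(0)=0.$$

The function $t$ is constant on rays and lies between two positive constants. The mapping $W$ is positively homogeneous of degree $p-1$ and is $C^1$ away from $0$. If $p>2$, it is $C^1$ everywhere and $DW(0)=0$. The only solution of $W(r)=w^*$ is

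$$r^*=J^{-1}(w^*/t^*),\qquad\text{where}\quad t^*=\mu\|w^*\|^p/\|F^*w^*\|^p.$$

We ask whether

$$\frac{r_n}{\alpha_n^{1/(p-1)}}\to r^*,\qquad t_n\to t^*,\qquad\frac{t_nJr_n}{\alpha_n}\to w^*.\tag{3.8}$$

The first limit implies the other two.

Let $T$ be the tangent cone of $Q$ at $Fx^*$, and define

$$R=I-P_T,\qquad z_n=\frac{Fu_n-Fx^*}{\varepsilon_n},\qquad\eta_n=\frac{\alpha_n}{\varepsilon_n}=\varepsilon_n^{p-2},\qquad|z|_0^2=\langle B^{-1}z,z\rangle.$$

Since $Q$ coincides with $Fx^*+T$ near $Fx^*$, we have $r_n/\varepsilon_n=Rz_n$ for large $n$. Note that $\sum\eta_n=\infty$. The limit $\eta=\lim\eta_n$ equals $0$ if $p>2$ and $1$ if $p=2$.

**Lemma 3.2** *Assume* (H). *Then $\{Rz_n\}$ is bounded, and*

$$z_{n+1}=z_n+\eta_n\big(V(z_n)+e_n\big),\qquad V(z)=B\big(w^*-W(Rz)\big),\tag{3.9}$$

*with $e_n\to0$. Moreover, (3.8) holds provided that*

$$\varphi(r):=2\langle W(r)-w^*,r-r^*\rangle-\eta\,|B(W(r)-w^*)|_0^2>0\qquad\text{for all }r\ne r^*.\tag{3.10}$$

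*Proof* **Step 1: the recursion.** By (1.2) and (A3),

$$Ju_{n+1}-Ju_n=\alpha_n\big[F^*w^*-(1-\alpha_n)F^*W(Rz_n)+o(1)\big].$$

We apply the continuous differentiability of $FJ^{-1}$ near $Jx^*$ and divide by $\varepsilon_n$. By (A1), $0\le\varepsilon_{n+1}^{-1}-\varepsilon_n^{-1}\le\eta_n$. Since $Fu_{n+1}\to Fx^*$, changing the normalization from $\varepsilon_n$ to $\varepsilon_{n+1}$ costs $o(\eta_n)$. This gives (3.9) with $|e_n|_0=o(1+\|Rz_n\|^{p-1})$.

**Step 2: boundedness.** Let $\ell_n$ be the $|\cdot|_0$-distance from $z_n$ to $T$, attained at $k\in T$. It is comparable to $\|Rz_n\|$. By (2.4),

$$\langle W(Rz_n),z_n-k\rangle\ge\omega_n:=\langle W(Rz_n),Rz_n\rangle\ge c\ell_n^p.$$

If $p=2$, then $\eta_n|BW(Rz_n)|_0^2=\mu\omega_n$, and $\mu<2$. If $p>2$, the same quantity is at most $K\|r_n\|^{p-2}\omega_n$, and $r_n\to0$. In both cases, for large $n$,

$$|z_n-k-\eta_nBW(Rz_n)|_0^2\le\ell_n^2-c\eta_n\ell_n^p.$$

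It follows that

$$\ell_{n+1}^2\le\ell_n^2-c\eta_n\ell_n^p+2\eta_n\ell_n|Bw^*+e_n|_0+\eta_n^2|Bw^*+e_n|_0^2.$$

The sequence $\eta_n\ell_n^{p-2}=(\varepsilon_n\ell_n)^{p-2}$ is bounded. Step 1 therefore gives $\ell_{n+1}^2\le\ell_n^2+\eta_n(K-c\ell_n^p)$ for large $n$. Hence $\{\ell_n\}$ is bounded and $e_n\to0$.

**Step 3: convergence.** Assume (3.10), and put $T_0=\{k\in T:\langle w^*,k\rangle=0\}$. The cone $T$ is finitely generated, and $w^*$ is negative on each generator outside $T_0$. Thus

$$-\langle w^*,k\rangle\ge c\operatorname{dist}_0(k,T_0)\qquad(k\in T).$$

Let $L(z)=\operatorname{dist}_0(z,r^*+T_0)$ and $L_n=L(z_n)$. Let $r^*+k$ be the point of $r^*+T_0$ nearest to $z_n$. With $D_n=\operatorname{dist}_0(P_Tz_n,T_0)$, we have $L_n\le|Rz_n-r^*|_0+D_n$. Also,

$$z_n-r^*-k=(Rz_n-r^*)+(P_Tz_n-k),$$

and, by (2.4) and the preceding estimate,

$$\langle W(Rz_n),P_Tz_n-k\rangle\ge0,\qquad-\langle w^*,P_Tz_n-k\rangle\ge cD_n.\tag{3.11}$$

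Expanding the square gives

$$L\big(z_n+\eta_nV(z_n)\big)^2\le L_n^2-\eta_n\big[\varphi(Rz_n)+2cD_n-o(1)\big].$$

Fix $\delta>0$. The function $\varphi$ is continuous and positive away from $r^*$, and $\{Rz_n\}$ is bounded. So there is $c_\delta>0$ such that the bracket is at least $2c_\delta L_n$ whenever $L_n\ge\delta$ and $n$ is large. For such $n$,

$$L_{n+1}\le L_n-\eta_n(c_\delta-|e_n|_0).$$

If $L_n<\delta$, then $L_{n+1}\le\delta+o(1)$. Since $\sum\eta_n=\infty$, we get $\limsup L_n\le\delta$. Thus $L_n\to0$.

Finally, the signs in (3.11) give

$$\langle JRz_n-Jr^*,Rz_n-r^*\rangle\le\langle JRz_n-Jr^*,z_n-r^*-k\rangle\le KL_n.$$

By (2.2), $Rz_n\to r^*$. □

**Theorem 3.3** *Assume* (H) *with $p>2$. If $\kappa(F)\le\chi_{p,s}$, then (3.8) holds for all initial points and all inertial parameters satisfying* (A3). *For $X_2=\ell_p^m$, the condition reads $\kappa(F)\le\sqrt{1+4/p^2}$.*

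*Proof* By Lemma 3.2, it is enough to show that $W$ is strictly monotone. Put $N(w)=\|F^*w\|$. Fix $r$ with $\|r\|_s=1$, and set

$$w=Jr,\qquad u=\frac{\nabla N(w)}{N(w)},\qquad g=u-r,\qquad[x,y]=\sum_i|r_i|^{s-2}x_iy_i.$$

Then $[r,\cdot]=\langle w,\cdot\rangle$ and $[r,r]=1$. Euler's identity gives $\langle w,u\rangle=1$, so $[r,g]=0$.

Write an arbitrary vector as $\delta=ar+h$, with $[r,h]=0$. Differentiating $J$ and $t(r)=\mu\|r\|^{p(p-1)}N(Jr)^{-p}$, we find

$$\langle DJ(r)\delta,y\rangle=(p-1)a[r,y]+(s-1)[h,y],$$

$$D(\log t)(r)\delta=p(p-1)a-p\langle DJ(r)\delta,u\rangle=-p(s-1)[h,g].$$

Therefore

$$\frac{\langle DW(r)\delta,\delta\rangle}{t(r)}=(p-1)a^2+(s-1)[h,h]-p(s-1)a[h,g].\tag{3.12}$$

The first two terms on the right sum to $\langle DJ(r)\delta,\delta\rangle$. By the Cauchy–Schwarz inequality, the modulus of the third is at most $\vartheta(r)\langle DJ(r)\delta,\delta\rangle$, where

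$$\vartheta(r)^2=\frac{p^2(s-1)}{4(p-1)}[g,g]=\frac{[g,g]}{\chi_{p,s}^2-1}.$$

We claim that $\vartheta(r)<1$. Hölder's inequality and $\|\nabla N(w)\|_s\le\|F\|$ give

$$1+[g,g]=[u,u]\le\|u\|_s^2\le\|F\|^2/N(w)^2.$$

If $N(w)>\sigma_F$, the last quantity is smaller than $\kappa(F)^2\le\chi_{p,s}^2$. If $N(w)=\sigma_F$, then $w$ minimizes $N/\|\cdot\|$, so $u=r$ and $g=0$. This proves the claim.

By compactness, $\sup\vartheta<1$ on the unit sphere. By homogeneity, $\langle DW(r)\delta,\delta\rangle\ge c\langle DJ(r)\delta,\delta\rangle$ for all $r$ and $\delta$. Integration along a segment gives

$$\langle W(r)-W(r'),r-r'\rangle\ge c\langle Jr-Jr',r-r'\rangle>0\qquad(r\ne r').\qquad\square$$

The next lemma turns instability of $r^*$ into a statement about the iteration.

**Lemma 3.4** *Assume* (H), *with $\dim X_1<\infty$, $Q=\{b\}$ and $\theta_n\equiv0$. Suppose that $J$ and the mapping*

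$$\mathcal T\xi=\xi-F^*W(FJ^{-1}\xi-b)\qquad(\xi\in X_1^*)$$

*are nonsingular. Put $A=DW(r^*)B$.*

(i) *Suppose that $A$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta<0$ if $p>2$, or with $|1-\zeta|>1$ if $p=2$. Then, for almost every $x_1$, the sequence $\{r_n/\varepsilon_n\}$ does not converge.*

(ii) *Suppose that $p>2$, $m=2$, $\operatorname{tr}A<0$ and $\det A>0$. Then, for almost every $x_1$, the cluster set of $\{r_n/\varepsilon_n\}$ contains a simple closed curve, and $\{t_n\}$ does not converge.*

*Proof* (i) Here $T=\{0\}$ and $z_n=r_n/\varepsilon_n$. By (3.9), the only possible limit of $\{z_n\}$ is $r^*$. The points $\xi_n=Jx_n$ satisfy

$$\xi_{n+1}=\alpha_nJv+(1-\alpha_n)\mathcal T\xi_n.$$

Fix a small $\epsilon>0$. Let $G_j$ be the closed set of values $\xi_j$ whose orbits satisfy $\|\xi_n-Jx^*\|\le\epsilon$ and $\|z_n-r^*\|\le\epsilon$ for all $n\ge j$.

Take two such orbits with $\xi_j-\xi_j'=F^*\delta_j$. Then $\xi_n-\xi_n'=F^*\delta_n$ for $n\ge j$, where $\{\delta_n\}$ is bounded and

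$$\delta_{n+1}=(1-\alpha_n)\big(\delta_n-W(r_n)+W(r_n')\big).$$

By the mean value formula and homogeneity,

$$r_n-r_n'=B_n\delta_n,\qquad W(r_n)-W(r_n')=\eta_nW_n(r_n-r_n'),$$

with matrices $B_n$ near $B$ and $W_n$ near $DW(r^*)$. Since $\alpha_n=o(\eta_n)$, we get $\delta_{n+1}=(I-\eta_nA_n)\delta_n$. The matrices $A_n$ are as close to $A$ as we wish if $\epsilon$ is small and $j$ is large.

Let $\mathcal Q$ be given by Lemma 2.2. If $\mathcal Q(\delta_j)>0$, then $\mathcal Q(\delta_n)\to\infty$, which is impossible. Fix $\delta$ with $\mathcal Q(\delta)>0$. We have shown that, for large $j$, the set $G_j$ meets each line parallel to $F^*\delta$ at most once. It is null by Fubini's theorem. If $z_n\to r^*$, then $\xi_j\in G_j$ for all large $j$. By nonsingularity, this happens only for a null set of points $x_1$.

(ii) The sequence $\{z_n\}$ is bounded, $V$ is $C^1$, $\eta_n\to0$ and $e_n\to0$. Let $z_{n_j}\to z$. By Gronwall's inequality, the polygons defined by (3.9) and starting at $z_{n_j}$ converge on compact time intervals to the solution of $\dot y=V(y)$, $y(0)=z$. Hence the compact cluster set $\Lambda$ of $\{z_n\}$ is forward invariant under this flow.

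By (i), for almost every $x_1$ the set $\Lambda$ contains a point $z\ne r^*$. The only equilibrium is $r^*$. It is a source, since $DV(r^*)=-B\,DW(r^*)$ has positive trace and determinant. The forward orbit of $z$ therefore cannot accumulate at $r^*$. By the Poincaré–Bendixson theorem, $\Lambda$ contains a nonconstant periodic orbit.

Suppose that $t_n\to\bar t$. Then $W=\bar tJ$ on $\Lambda$, and along the periodic orbit

$$\frac{d}{d\tau}\Big(\langle w^*,y\rangle-\frac{\bar t}p\|y\|^p\Big)=|V(y)|_0^2>0.$$

This contradicts periodicity. □

**Theorem 3.5** *Let $p>2$, $2\le s\le p$ and $\kappa>\chi_{p,s}$. There exist a three-dimensional $p$-uniformly convex and uniformly smooth space $X_1$, a surjection $F:X_1\to\ell_s^2$ with $\kappa(F)<\kappa$, and an anchor $v$ with the following properties. Condition* (H) *holds with $Q=\{0\}$ for every admissible constant $\rho$. If $\theta_n\equiv0$, then for almost every $x_1$ the cluster set of $\{r_n/\varepsilon_n\}$ contains a simple closed curve and $\{t_n\}$ does not converge.*

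*Proof* **Step 1: a norm for which (3.12) takes a negative value.** Fix $\kappa_0\in(\chi_{p,s},\kappa)$. Choose $r=(r_1,r_2)$ with positive coordinates such that

$$r_1^s+r_2^s=1,\qquad r_1^s-r_2^s=1/\kappa_0.$$

Put $w^*=Jr$ and $a_0=\kappa_0(r_1,-r_2)$. With the form $[\cdot,\cdot]$ from the proof of Theorem 3.3, we have

$$\langle w^*,a_0\rangle=1,\qquad[a_0,a_0]=\|a_0\|_s^2=\kappa_0^2.$$

Fix $\beta\in(\kappa_0/\kappa,1)$. Choose $a_1,\dots,a_l$ in the open unit ball of $\ell_s^2$ such that $\max_{j\ge1}|\langle w,a_j\rangle|\ge\beta\|w\|$ for all $w\in(\ell_s^2)^*$. For even $k\ge4$, define

$$N_k(w)=\Big(\sum_{j=0}^l\langle w,a_j\rangle^k\Big)^{1/k}.$$

Then $\beta\|w\|\le N_k(w)\le(l+1)^{1/k}\kappa_0\|w\|$. Since $|\langle w^*,a_j\rangle|<1$ for $j\ge1$, we also have $\nabla N_k(w^*)/N_k(w^*)\to a_0$ as $k\to\infty$.

Fix $k$ so large that $(l+1)^{1/k}\kappa_0/\beta<\kappa$ and the vector $g=\nabla N_k(w^*)/N_k(w^*)-r$ satisfies $[g,g]>\chi_{p,s}^2-1$. Form $W$ using $N=N_k$. At $\delta=\frac2pr+g$, the right side of (3.12) equals

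$$\frac{4(p-1)}{p^2}-(s-1)[g,g]<0.$$

Hence $\operatorname{tr}(DW(r)B_0)<0$ for some positive definite matrix $B_0$ near $\delta\delta^{\mathsf T}$. These choices do not depend on $\rho$, which only multiplies $W$ by a positive constant.

**Step 2: the space.** Let $B=\epsilon B_0$ with $\epsilon>0$. Equip $X_1^*=\mathbb R^2\times\mathbb R$ with the norm

$$\|(w,\tau)\|=\Big(N_k(w)^k+\big(\tau^2+\langle Bw,w\rangle\big)^{k/2}\Big)^{1/k}.$$

This space embeds isometrically in an $\ell_k$-sum of Euclidean spaces, so it is strictly convex. Its norm is real analytic away from $0$, so it is $2$-uniformly smooth. Its dual $X_1$ is therefore uniformly smooth and $2$-uniformly convex, hence $p$-uniformly convex.

Define $F$ by $F^*w=(w,0)$. As $\epsilon\to0$, the norm $\|F^*\cdot\|$ tends to $N_k$ in $C^1$ on compact sets avoiding $0$. Fix $\epsilon$ so small that $\kappa(F)<\kappa$ and $\operatorname{tr}(DW(r)B_0)<0$, where $W$ now corresponds to $F$.

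The mapping

$$\Psi(w,\tau):=FJ^{-1}(w,\tau)=\nabla_w\tfrac1q\|(w,\tau)\|^q$$

satisfies $\Psi(0,\tau)=0$ and $D_w\Psi(0,1)=B$. Take $v=J^{-1}(w^*,1)$. By (2.4), $x^*=J^{-1}(0,1)$. This point is nondegenerate, its multiplier is $w^*$, and $r^*$ is a positive multiple of $r$. Thus $A=DW(r^*)B$ has negative trace.

Next,

$$DW(r)=t(r)\big(DJ(r)+Jr\otimes\nabla\log t(r)\big).$$

We have $DJ(r)^{-1}Jr=r/(p-1)$ and $\langle\nabla\log t(r),r\rangle=0$. Hence $\det DW(r)=t(r)^2\det DJ(r)>0$, and so $\det A>0$.

**Step 3: nonsingularity.** The mapping $J$ is nonsingular because $J^{-1}$ is smooth away from $0$. The mapping $\mathcal T(w,\tau)=(w-W(\Psi(w,\tau)),\tau)$ is $C^1$ for $\tau\ne0$.

Fix $\tau\ne0$. The analytic mapping $\Psi(\cdot,\tau)$ is the gradient of a strictly convex function of superlinear growth, so it is a homeomorphism of $\mathbb R^2$. The preimages of the four open quadrants are connected, cover almost all of $\mathbb R^2$, and have $0$ in their closures. On each of them the Jacobian determinant of $\mathcal T$ is analytic in $w$. It tends to $1$ as $w\to0$, because $DW(0)=0$. It is therefore nonzero almost everywhere.

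Thus $\mathcal T$ is nonsingular, and Lemma 3.4(ii) applies. □

For $p=2$, the recursion (3.9) has steps $\eta_n=1$, and the threshold depends on $\rho$.

**Theorem 3.6** *Let $p=2$, $C=X_1$, $S=I$ and $\rho_n\equiv\rho$. Let $F$ be a surjection between finite-dimensional Euclidean spaces.*

(i) *If $4/3\le\rho<4$ and $\kappa(F)\le2/\sqrt\rho$, then (3.8) holds for every polyhedron $Q$, every $v\notin F^{-1}(Q)$, all initial points and all inertial parameters satisfying* (A3).

(ii) *If $0<\rho<4$ and $\kappa(F)>2/\sqrt\rho$, then for every singleton $Q=\{b\}$ there is a nonempty open set of anchors for which, with $\theta_n\equiv0$, the sequence $\{r_n/\alpha_n\}$ fails to converge for almost every $x_1$.*

*Proof* Here $\mu=\rho/2$ and $B=FF^*$. Let $\nu_1$ and $\nu_2$ be the least and greatest eigenvalues of $B$, so that $\kappa(F)^2=\nu_2/\nu_1$. In the coordinates $e=B^{-1/2}r$, the norm $|r|_0$ becomes $\|e\|$, and $I-BW$ becomes

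$$\Theta(e)=e-\frac{\mu}{\nu}Be,\qquad\nu=\nu(e)=\frac{\|Be\|^2}{\langle Be,e\rangle},\qquad\Theta(0)=0.$$

With $a=Be/\|Be\|$, direct differentiation gives

$$D\Theta(e)=(I-2aa^{\mathsf T})(I-G),\qquad G=\frac\mu\nu B+2(1-\mu)aa^{\mathsf T}.\tag{3.13}$$

The first factor is orthogonal, and $G$ is symmetric. Since $\langle B^{-1}a,a\rangle=1/\nu$, we have $aa^{\mathsf T}\le B/\nu$. Hence $G\ge\min\{\mu,2-\mu\}B/\nu>0$.

(i) Let $E$ be the eigenspace of $\nu_1$, and let $e\notin E$, so that $\nu>\nu_1$. We claim that $G<2I$.

If $\mu\ge1$, this follows from $G\le(\mu\nu_2/\nu)I$ and $\mu\nu_2\le2\nu_1$.

Suppose that $2/3\le\mu<1$. Put $h=\mu/2\in[1/3,1/2)$, $y=\nu/\nu_1>1$ and $Z=\nu B^{-1}$. The spectrum of $Z$ lies in $[hy,y]$, and $\langle Za,a\rangle=1$. Bounding the convex function $z\mapsto(z-h)^{-1}$ by its chord on this interval gives

$$\langle(Z-hI)^{-1}a,a\rangle\le\frac{hy+y-h-1}{(hy-h)(y-h)}=\frac{1+h}{h(y-h)}<\frac{1+h}{h(1-h)}\le\frac2{1-2h}.$$

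The last inequality is equivalent to $h\ge1/3$. Since $(I-hZ^{-1})^{-1}=I+h(Z-hI)^{-1}$, we obtain

$$(1-2h)\langle(I-hZ^{-1})^{-1}a,a\rangle<1.$$

This says that $(1-2h)aa^{\mathsf T}<I-hZ^{-1}$, which is the claim.

Thus $\|D\Theta(e)\|<1$ outside $E$, while $\Theta=(1-\mu)I$ on $E$. A segment either lies in $E$ or meets it at most once. Consequently, $\|\Theta(e)-\Theta(e')\|<\|e-e'\|$ whenever $e\ne e'$. With $e^*=B^{-1/2}r^*$, we have

$$\varphi(r)=\|e-e^*\|^2-\|\Theta(e)-\Theta(e^*)\|^2.$$

So (3.10) holds, and Lemma 3.2 proves (i).

(ii) The multiplier is $w^*=B^{-1}(Fv-b)$, and $I-A$ is similar to $D\Theta(e^*)$. If $0\ne w^*\in E$, then (3.13) shows that $D\Theta(e^*)$ has the eigenvalue $1-\mu\nu_2/\nu_1<-1$. An eigenvalue outside the closed unit disc persists for all nearby anchors.

In affine coordinates, $\mathcal T$ is the product of $\Theta$ and the identity on $\ker F$. To verify nonsingularity, it suffices to find one point at which the rational function $\det(I-G)$ is nonzero. If $\mu<1$, take an eigenvector for $\nu_2$. If $\mu>1$, take an eigenvector for $\nu_1$. If $\mu=1$, take $e$ such that $\nu(e)$ is not an eigenvalue of $B$, which is possible since $\nu_1<\nu_2$. Lemma 3.4(i) now applies. □

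## 4 Examples

The computations below are exact. In both examples $C=X_1$, $S=I$ and $\rho_n\equiv\rho$.

**Example 4.1** Assume (H) with $m=1$, so that the problem is, for instance, one linear equation or inequality. Then $\kappa(F)=1$ and $W=\mu\|F\|^{-p}J$, so (3.10) holds for every admissible $\rho$. Since $\operatorname{dist}(u_n,\Gamma)=|r_n|/\|F\|$, Lemma 3.2 gives

$$\lim_{n\to\infty}\frac{\operatorname{dist}(x_n,\Gamma)}{\alpha_n^{1/(p-1)}}=p\Big(\frac{\|Jv-Jx^*\|}{\rho}\Big)^{1/(p-1)}.$$

The experiments in [13] compare two directions of momentum. In the present setting, under (A3), both directions give the same leading term as no momentum at all.

**Example 4.2** The oscillation also occurs in classical spaces. Let $p=3$, $X_1=X_2=\ell_3^2$, $\theta_n\equiv0$ and

$$F=\operatorname{diag}(4,1),\qquad Q=\{(4,2)\},\qquad v=(\sqrt5,\sqrt8).$$

Then $x^*=(1,2)$, $w^*=(1,4)$, $B=\operatorname{diag}(8,\frac14)$, and

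$$t(r)=\frac\rho9\Big(\frac{|r_1|^3+|r_2|^3}{8|r_1|^3+|r_2|^3}\Big)^2,\qquad r^*=\frac{16}{3\sqrt\rho}(1,2).$$

The matrix $A$ is a positive multiple of

$$\begin{pmatrix}-1/3&7/6\\-28/3&26/3\end{pmatrix}\begin{pmatrix}8&0\\0&1/4\end{pmatrix},$$

which has trace $-\frac12$ and determinant $16$.

The coordinate axes and their parallels through $x^*$ divide the plane into nine regions. On each region, the Jacobian determinant of $\mathcal T$ at $Jx$ is given by a rational function of $x$. Since $DW$ is homogeneous of degree one, each of these rational functions tends to $1$ as $x\to x^*$ along a generic line. Thus $\mathcal T$ is nonsingular, as is $J$.

By Lemma 3.4(ii), for every admissible $\rho$ and almost every $x_1$, the sequence $(x_n-x^*)/\sqrt{\alpha_n}$ clusters along a closed curve and the stepsize has no limit.

**Remark 4.3** The oscillation is caused by the dynamical stepsize. Under (H), replace (1.3) by a constant $t$ with $0<t\|F\|^p<(q/C_q)^{p-1}$. This is a case of (1.2) with variable $\rho_n$ satisfying (A2), so $x_n\to x^*$ by Theorem 3.1. The proof of Lemma 3.2 applies with $W=tJ$, using $|BW(Rz_n)|_0^2\le t\|F\|^2\omega_n$ when $p=2$. Condition (3.10) is then automatic. Hence $r_n/\varepsilon_n\to J^{-1}(w^*/t)$ for every value of $\kappa(F)$.

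## 5 Conclusion

Under the hypotheses of Theorem 3.1, the Halpern-type method with dynamical stepsize approaches the solution set at the exact mean order $\alpha_n^{1/(p-1)}$. In the polyhedral setting (H), its finer behaviour depends on the condition number. For $p>2$, the number $\chi_{p,s}$ is the largest bound on $\kappa(F)$ that guarantees convergence of the stepsize and the normalized residual in all domain spaces. For Euclidean spaces with $p=2$ and $4/3\le\rho<4$, the exact threshold for the normalized residual is $2/\sqrt\rho$.

We have not determined the threshold for a prescribed domain space such as $\ell_p^N$, the Euclidean threshold for $\rho<4/3$, or the finer behaviour when $C$ or $S$ imposes an additional active constraint.
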